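\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PS}{\operatorname{Gap}_{\rm PS}}
\newcommand{\EVI}{\operatorname{Gap}_{\rm EVI}}
\newcommand{\grad}{\widetilde\nabla}

\title{Finding Performatively Stable Mixtures\\ with Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor that guides decisions changes the data on which it is later
judged. Farina and Perdomo recently proved that, however the data respond, a
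polynomial-time learner can find an $\eps$-performatively stable mixture of
$d$-dimensional models after $\widetilde O(d\log(1/\eps))$ deployments. Their
proof imports the analysis of a volumetric cutting-plane method, and then
recovers the mixture through minimax duality and a second optimization problem.

We give a short proof of this guarantee that needs none of these tools. Our
learner maintains a single ridge regression. Its solution gives the next model
to deploy, and its residuals give the mixture weights. The deployment bound
follows from two observations: a constant fraction of the cuts remain in the
regression, and each one that remains doubles a determinant. Beyond elementary
linear algebra, the only result we quote is Hoeffding's inequality for vectors.
\end{abstract}

\tableofcontents

\section{Introduction}

A credit score affects who receives a loan, and hence who defaults. A traffic
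forecast affects which roads are congested. Predictions of this kind are called
\emph{performative}. Perdomo, Zrnic, Mendler-D\"unner, and Hardt \cite{PZMH20}
formalized the phenomenon and proposed \emph{stability} as a goal: retraining a
model on the data it generates should bring no improvement.

A single stable model need not exist. For convex losses, however, Farina and
Perdomo showed that approximately stable \emph{mixtures} always do, and that
no-regret learning finds one in $\mathrm{poly}(1/\eps)$ deployments
\cite{FP26a}. They then reduced the number of deployments to
$\widetilde O(d\log(1/\eps))$ and proved this nearly optimal at high accuracy
\cite{FP26b}. The no-regret argument is elementary, whereas the improved bound
rests on one of the more intricate algorithms in convex optimization. This
contrast leads to our question:
\begin{center}
\emph{Is there an elementary reason why so few deployments suffice\\
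for a computationally efficient learner?}
\end{center}
We show that there is, by a direct argument about least squares.

\subsection{Our Contributions}

Models are indexed by a compact convex set $\Theta\subset\R^d$. Deploying
$\theta$ lets the learner sample from a distribution $\cD(\theta)$, where the
map $\cD(\cdot)$ is unknown and arbitrary. The loss $\ell(z;\theta)$ is
differentiable in $\theta$, and we write
$S(\theta)\coloneqq\E_{z\sim\cD(\theta)}\nabla_\theta\ell(z;\theta)$.

\begin{definition}[Stability gaps \cite{FP26b}]
For a finitely supported distribution $\mu$ on $\Theta$, let
\begin{align*}
\PS(\mu)&\coloneqq\max_{\theta'\in\Theta}\
 \E_{\theta\sim\mu}\E_{z\sim\cD(\theta)}[\ell(z;\theta)-\ell(z;\theta')],\\
\EVI(\mu)&\coloneqq\max_{\theta'\in\Theta}\
 \E_{\theta\sim\mu}\ip{S(\theta)}{\theta-\theta'}.
\end{align*}
We call $\mu$ $\eps$-performatively stable if $\PS(\mu)\le\eps$, and
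$\eps$-EVI-stable if $\EVI(\mu)\le\eps$.
\end{definition}

Here EVI stands for expected variational inequality. Our contribution is a new
proof of the main result of Farina and Perdomo \cite[Theorem~3]{FP26b}.

\begin{theorem*}[Informal]
For convex losses and any $\cD(\cdot)$, a polynomial-time learner finds an
$\eps$-performatively stable mixture of the models it has deployed, using
$O(d\log(1/\eps))$ deployments and $\widetilde O(d/\eps^2)$ samples. For
strongly convex losses, $\widetilde O(d/\eps)$ samples suffice.
\end{theorem*}

The formal version, Theorem~\ref{thm:main}, has the assumptions and all the
guarantees of the original. It also drops a factor of $d$ inside the logarithm.
The simplification comes from changing the rule that selects the next model.
Our rule is explicit, and its whole analysis, including the running time, is
the one-page proof of Lemma~\ref{lem:balance}.

\subsection{Background and Overview of the Proof}

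\paragraph{Technical Background.}
Deploying $\theta_t$ yields an estimate $\grad_t$ of $S(\theta_t)$, and with it
an affine function, or \emph{cut},
$\theta\mapsto\ip{\grad_t}{\theta_t-\theta}$. Up to sampling error, the task is
to find a convex combination of cuts that is small on all of $\Theta$.

The proof in \cite{FP26b} does this in four steps. The method of Jiang, Lee,
Song, and Wong \cite{JLSW20}, which builds on Vaidya's volumetric barrier
\cite{Vai96}, chooses queries whose cuts leave no room for a small ball. A
geometric lemma deduces that at every point some cut is small. Sion's minimax
theorem then shows that good weights exist. Finally, the weights are computed
by a convex program, using the equivalence of separation and optimization. Most
of the difficulty lies in the first step, which is cited.

\paragraph{Our Techniques.}
We view the cuts as vectors in $\R^{d+1}$ and look for a nonnegative
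combination of them that nearly cancels. We keep some of the cuts, rescaled to
vectors $b_i$, and query the minimizer of
\[
\norm{y}^2+\sum_i(1-\ip{b_i}{y})^2 .
\]
The normal equations say that $y=\sum_i\rho_ib_i$, where
$\rho_i=1-\ip{b_i}{y}$ is the $i$th residual. We scale each new cut so that it
enters with residual $1/2$, and we discard a cut for good when its residual
reaches zero. Thus $y$ is always a nonnegative combination of cuts.

Each round raises the objective by at least $1/4$, and discarding costs
nothing. After $T$ rounds, therefore, $\Omega(T)$ cuts must still have a
residual bounded away from zero. Each of them doubles the determinant of
$I+\sum_ib_ib_i^\top$, so their total length is exponential in $T/d$. Yet
$\norm{y}\le\sqrt T/2$. The normal equations are thus themselves the
cancellation we are looking for.

\subsection{Related Work and Discussion}

\paragraph{Other Routes to the Theorem.}
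Weights of the kind we need are the accuracy certificates of Nemirovski, Onn,
and Rothblum \cite{NOR10}. They can be extracted from cutting-plane methods
that shrink volume \cite{NOR10,GGD25,DVZ26}, but the method itself must still
be analyzed. The ellipsoid method, used for EVIs in \cite{ZAT25}, has a short
analysis but needs order $d^2\log(1/\eps)$ queries. The center-of-gravity
method has the right query count by Gr\"unbaum's inequality, and relies on
rapidly mixing random walks to run in polynomial time \cite{BV04}. The
inscribed-ellipsoid method \cite{TKE88} solves a determinant maximization
problem in every round. Recent variants of Vaidya's method \cite{EN26,OG26}
retain a volumetric barrier and its leverage scores. Among them, Obozov and
Gasnikov \cite{OG26} obtain optimal query bounds for convex feasibility in all
regimes of dimension and accuracy, while leaving open whether the certificate
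their method maintains converges equally fast. Our argument uses no barrier,
volume inequality, or optimization subroutine.

\paragraph{Origins of the Ingredients.}
The closest argument we know is that of Atkinson and Vaidya \cite{AV95}. Their
analytic-center method prunes cuts and controls the number retained through the
growth of a determinant, giving a query bound with a squared logarithm. Ridge
regression on past mistakes, analyzed by a determinant, is the second-order
perceptron \cite{CCG05}. Raising one multiplier while dropping those that reach
zero is a standard active-set step \cite{GI83,CP00}. What we have not found in
earlier work is the combination of a fixed entry residual with permanent
deletion, and the resulting proof of an optimal-order query bound.

The reduction in Section~\ref{sec:algorithm} uses familiar ideas. The extra
coordinate is the usual passage between regret and approachability
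\cite{ABH11}, and separation cuts are controlled through an interior ball as in
\cite{NOR10}. The treatment of sampling error is that of \cite{FP26b}; we
include its short proof.

\paragraph{Model of Computation.}
As in \cite{FP26b}, arithmetic and separation are exact. We count operations on
real numbers, including comparisons and square roots, and do not study bit
complexity. We have not tried to optimize constants.

\section{Balancing Vectors with Least Squares}
\label{sec:balance}

Consider the following game in $\R^m$, with Euclidean norms throughout. In
round $t$ we announce a vector $y$, and an adversary replies with any
$a_t\ne0$ such that $\ip{a_t}{y}\le0$. We want a nonnegative combination of the
replies that is much shorter than the total length of its terms.

\subsection{The Update Rule}

We maintain $y$ and a set $A$ of \emph{active} rounds, starting from $y=0$ and
$A=\emptyset$. Each past round $i$ has a fixed vector $b_i$, which is a
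positive multiple of $a_i$. For a past round $i$ and a set $J$ of past rounds,
write
\[
\rho_i\coloneqq1-\ip{b_i}{y},
\qquad
H_J\coloneqq I+\sum_{i\in J}b_ib_i^\top .
\]
The residuals $\rho_i$ always refer to the current $y$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
$\mathsf{Update}(a_t)$:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Increase a parameter $s$ from $0$, moving $y$ with velocity
$dy/ds=H_A^{-1}a_t$. Whenever an active residual $\rho_i$ reaches $0$, delete
$i$ from $A$ permanently.
\item Stop at the first value $s=s_t$ for which $s\ip{a_t}{y}=1/4$.
\item Set $b_t=2s_ta_t$ and insert $t$ into $A$.
\end{enumerate}
\end{minipage}}
\end{center}

The path of $y$ is piecewise linear. Along it, $\ip{a_t}{y}$ grows at rate
$a_t^\top H_A^{-1}a_t>0$, and deletions can only increase this rate. Hence the
motion stops at a finite $s_t>0$. The new index enters with residual
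$\rho_t=1-2s_t\ip{a_t}{y}=1/2$, so active residuals are never negative.

\subsection{Cancellation from Determinant Growth}

\begin{lemma}[Balancing]
\label{lem:balance}
Let $\eta\in(0,1)$, and play $T=32m\lceil\log_2(32/\eta)\rceil$ rounds. At the
end, set $w_t=2s_t\rho_t\ge0$ for $t\in A$, set $w_t=0$ for $t\notin A$, and
let $W=\sum_tw_t\norm{a_t}$. Then
\[
W>0,\qquad y=\sum_{t=1}^Tw_ta_t,\qquad\text{and}\qquad\norm{y}\le\eta W .
\]
The whole computation takes $O(mT^2)$ arithmetic operations.
\end{lemma}

\begin{proof}
\emph{Step 1: the normal equations.}
During the motion in round $t$, we claim that
\begin{equation}
y-\sum_{i\in A}\rho_ib_i=s\,a_t .
\label{eq:invariant}
\end{equation}
This holds at the start of round $1$. The left side equals
$H_Ay-\sum_{i\in A}b_i$, so both sides have derivative $a_t$. A deletion
removes a zero term. The insertion subtracts $\rho_tb_t=s_ta_t$ from the left
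side and returns it to zero, as needed at the start of the next round. This
proves the claim.

In particular, at the end $y=\sum_{i\in A}\rho_ib_i=\sum_tw_ta_t$. Taking the
inner product with $y$ gives
\begin{equation}
\norm{y}^2=\sum_{i\in A}\rho_i(1-\rho_i)\le T/4 .
\label{eq:short}
\end{equation}

\emph{Step 2: many residuals are large.}
Let $F=\norm{y}^2+\sum_{i\in A}\rho_i^2$, which is initially zero. By
\eqref{eq:invariant}, during the motion
\[
\frac{dF}{ds}
=2\Bigl\langle y-\sum_{i\in A}\rho_ib_i,\ \frac{dy}{ds}\Bigr\rangle
=2s\,a_t^\top H_A^{-1}a_t\ge0 .
\]
Deletions leave $F$ unchanged, and each insertion adds $1/4$. So at the end,
using the identity in \eqref{eq:short},
\[
T/4\le F\le2\norm{y}^2+\sum_{i\in A}\rho_i^2=\sum_{i\in A}\rho_i(2-\rho_i).
\]
Let $J=\{i\in A:\rho_i\ge1/16\}$ in this final state. The terms of the last sum
are at most $1$ for $i\in J$, and at most $1/8$ otherwise. Hence
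$T/4\le|J|+T/8$, that is, $|J|\ge T/8$.

\medskip
\emph{Step 3: each of them doubles the determinant.}
Fix $t\in J$ and let $J_t=\{i\in J:i<t\}$. Deletions are permanent, so
$J_t\subseteq A$ throughout round $t$, and hence
$H_A^{-1}\preceq H_{J_t}^{-1}$. In that round, $\ip{a_t}{y}$ therefore starts
at a nonpositive value and grows at rate at most $a_t^\top H_{J_t}^{-1}a_t$.
When the motion stops,
\[
1=4s_t\ip{a_t}{y}\le4s_t^2\,a_t^\top H_{J_t}^{-1}a_t=b_t^\top H_{J_t}^{-1}b_t .
\]
It follows that
$\det(H_{J_t}+b_tb_t^\top)=(1+b_t^\top H_{J_t}^{-1}b_t)\det H_{J_t}
\ge2\det H_{J_t}$. Adding the elements of $J$ in increasing order gives
$\det H_J\ge2^{|J|}\ge2^{T/8}$.

\medskip
\emph{Step 4: comparing the lengths.}
Put $k=T/(8m)=4\lceil\log_2(32/\eta)\rceil$. Since
$W=\sum_{i\in A}\rho_i\norm{b_i}$, we have $\sum_{i\in J}\norm{b_i}\le16W$. The
AM--GM inequality for the eigenvalues of $H_J$ gives
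\[
2^k\le(\det H_J)^{1/m}\le\frac{\operatorname{tr}H_J}{m}\le1+\frac{256W^2}{m}.
\]
Thus $W>0$. By \eqref{eq:short}, $\norm{y}^2\le2mk$. By AM--GM again,
$2^k-1=\sum_{j=0}^{k-1}2^j\ge k2^{(k-1)/2}$. Therefore
\[
\frac{\norm{y}^2}{W^2}\le\frac{512k}{2^k-1}\le2^{10-k/2}\le\eta^2 .
\]

\emph{Running time.}
Each linear piece of the path ends in a deletion or an insertion, so there are
at most $2T$ pieces in total. To find the end of a piece, we compute
$H_A^{-1}a_t$ and solve one scalar linear equation per active residual and one
scalar quadratic for the stopping rule. This costs $O(m^2+mT)$. Each deletion
or insertion updates $H_A^{-1}$ in $O(m^2)$ operations by the Sherman--Morrison
formula. As $m\le T$, the total is $O(mT^2)$.
\end{proof}

\section{Stable Mixtures in Few Deployments}
\label{sec:algorithm}

We now let the deployments play the part of the adversary. We describe the
learner in Section~\ref{sec:overview}, state the theorem in
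Section~\ref{sec:guarantees}, and prove it in Section~\ref{sec:analysis}.

\subsection{Algorithm Overview}
\label{sec:overview}

Our assumptions are those of \cite{FP26b}. The learner knows $r,R,G>0$ such
that, for some possibly unknown center $c$,
\begin{equation}
B(c,r)\subseteq\Theta\subseteq B(0,R),
\qquad
\norm{\nabla_\theta\ell(z;\theta)}\le G
\quad\text{for all $z$ and all $\theta\in\Theta$}.
\label{eq:assumptions}
\tag{A}
\end{equation}
It has a separation oracle which, given $x$, either confirms that $x\in\Theta$
or returns $h\ne0$ with $\ip{h}{x-\theta}\ge0$ for all $\theta\in\Theta$. As in
\cite{FP26b}, we enlarge $G$ if necessary so that $GR\ge2\eps$. Set
\begin{equation}
\eta=\frac{r\eps}{72GR^2},
\qquad
T=32(d+1)\Bigl\lceil\log_2\frac{32}{\eta}\Bigr\rceil
 =O\Bigl(d\log\frac{GR^2}{r\eps}\Bigr).
\label{eq:parameters}
\end{equation}

Measuring $\theta$ in units of $R$ replaces $(r,R,G)$ by $(r/R,1,GR)$, and a
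strong convexity parameter $\gamma$ by $\gamma R^2$. It changes neither the two
gaps nor any bound in Theorem~\ref{thm:main}. We therefore describe and analyze
the algorithm with $R=1$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} (batch size $n$). Start the game of
Section~\ref{sec:balance} with $m=d+1$, and write
$y=(y_0,\bar y)\in\R\times\R^d$. For $t=1,\dots,T$:
\begin{enumerate}[itemsep=2pt,topsep=3pt]
\item If $y_0\le0$, set $a_t=(1,0)$.
\item Otherwise, set $\theta_t=\bar y/y_0$ and
$a_t=(\ip{h_t}{\theta_t},-h_t)$, with $h_t$ chosen as follows.
\begin{itemize}[itemsep=1pt,topsep=1pt]
\item If $\theta_t\notin\Theta$, let $h_t$ be the reply of the separation
oracle.
\item If $\theta_t\in\Theta$, deploy it, draw fresh independent samples
$z_{t,1},\dots,z_{t,n}\sim\cD(\theta_t)$, and let
$h_t=\grad_t\coloneqq\frac1n\sum_j\nabla_\theta\ell(z_{t,j};\theta_t)$.
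If $\grad_t=0$, stop and return the point mass at $\theta_t$.
\end{itemize}
\item Call $\mathsf{Update}(a_t)$.
\end{enumerate}
Return the mixture $\mu$ that gives each deployed model $\theta_t$ a
probability $\lambda_t$ proportional to the weight $w_t$ of
Lemma~\ref{lem:balance}.
\end{minipage}}
\end{center}

Every vector passed to $\mathsf{Update}$ is a legal reply. It is nonzero, and
$\ip{a_t}{y}$ equals $y_0\le0$ in the first case and $0$ in the second.

\subsection{Guarantees}
\label{sec:guarantees}

\begin{theorem}[Stability from few deployments]
\label{thm:main}
Assume \eqref{eq:assumptions}, let $\cD(\cdot)$ be arbitrary, and let
$0<\eps\le GR/2$ and $\delta\in(0,1)$. With $T$ as in \eqref{eq:parameters},
Algorithm~1 makes at most $T$ deployments and $T$ separation queries. It uses
$O(dT^2)$ arithmetic operations besides computing the gradient averages, and
returns a mixture $\mu$ of at most $T$ models. With probability at least
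$1-\delta$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If every $\ell(z;\cdot)$ is convex and
$n\ge\dfrac{128G^2R^2}{\eps^2}\log\dfrac{2T}{\delta}$, then
\[
\PS(\mu)\le\EVI(\mu)\le\eps .
\]
\item If every $\ell(z;\cdot)$ is $\gamma$-strongly convex and
$n\ge\dfrac{8G^2}{\gamma\eps}\log\dfrac{2T}{\delta}$, then
\[
\PS(\mu)\le\eps
\qquad\text{and}\qquad
\EVI(\mu)\le\eps/2+2R\sqrt{\gamma\eps}=O(\sqrt\eps).
\]
With the batch size of \textup{(i)}, the bound $\EVI(\mu)\le\eps$ holds here
too.
\end{enumerate}
\end{theorem}

Farina and Perdomo state these guarantees for a learner that takes its queries
from \cite{JLSW20}. Appendix~\ref{app:volumetric} records how to recover the
statement for that particular learner. The proof below does not use it.

\subsection{Analysis}
\label{sec:analysis}

\paragraph{From Cancellation to an Empirical Certificate.}
The combination in Lemma~\ref{lem:balance} includes rounds in which nothing was
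deployed. The cuts from those rounds are all positive at $c$, so they cannot
cancel among themselves. This forces enough weight onto the deployments.

\begin{lemma}[Empirical certificate]
\label{lem:certificate}
For every realization of the samples, $\mu$ is well defined. If $P$ is the set
of rounds with a deployment, then
\[
\sum_{t\in P}\lambda_t\ip{\grad_t}{\theta_t-\theta}\le\eps/2
\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}

\begin{proof}
If the algorithm stops early, the sum is zero. Otherwise, let
$f_t(\theta)=\ip{a_t}{(1,\theta)}$. For $t\in P$ this is
$\ip{\grad_t}{\theta_t-\theta}$, and for $t\notin P$ it is nonnegative on
$\Theta$. Since $\norm{(1,\theta)}\le2$ on $\Theta$, Lemma~\ref{lem:balance}
gives
\begin{equation}
\sum_{t}w_tf_t(\theta)\le2\eta W\qquad\text{for all }\theta\in\Theta .
\label{eq:small}
\end{equation}

We next compare $W$ with $Z=\sum_{t\in P}w_t$. For $t\notin P$, write
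$a_t=(\alpha,u)$. Nonnegativity of $f_t$ on $B(c,r)$ gives
$r\norm{u}\le f_t(c)$. As $\alpha=f_t(c)-\ip{u}{c}$ and $r,\norm{c}\le1$,
\[
\norm{a_t}\le|\alpha|+\norm{u}\le f_t(c)+2\norm{u}\le\frac3r\,f_t(c).
\]
For $t\in P$, we have $\norm{a_t}\le2G$ and $f_t(c)\ge-2G$, so
$\norm{a_t}\le\frac3r(f_t(c)+3G)$. Summing these bounds with weights $w_t$, and
using \eqref{eq:small} at $c$ together with $\eta\le r/12$,
\[
W\le\frac3r(2\eta W+3GZ)\le\frac W2+\frac{9GZ}{r}.
\]
Hence $0<W\le18GZ/r$, and $\lambda_t=w_t/Z$ is well defined. Finally, drop the
nonnegative terms $t\notin P$ from \eqref{eq:small} and divide by $Z$:
\[
\sum_{t\in P}\lambda_tf_t(\theta)\le\frac{2\eta W}{Z}\le\frac{36G\eta}{r}
=\frac\eps2 . \qedhere
\]
\end{proof}

\paragraph{Accounting for Sampling Error.}
We use Hoeffding's inequality for vectors \cite[Theorem~3.5]{Pin94}: if
$X_1,\dots,X_n\in\R^d$ are independent, have mean zero, and satisfy
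$\norm{X_j}\le M$, then for every $\xi>0$,
\[
\Pr\Bigl(\Bigl\|\frac1n\sum_jX_j\Bigr\|>\xi\Bigr)\le2e^{-n\xi^2/(2M^2)}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each round makes at most one deployment and one separation query, and the
operation count comes from Lemma~\ref{lem:balance}.

Let $\xi=G\sqrt{8\log(2T/\delta)/n}$. Given the history before a deployment,
the model is fixed and its samples are independent. Hoeffding's inequality with
$M=2G$ and a union bound over the $T$ rounds show that, with probability at
least $1-\delta$, we have $\norm{\grad_t-S(\theta_t)}\le\xi$ for all $t\in P$.
On this event, for all $t\in P$ and $\theta\in\Theta$,
\begin{equation}
\ip{S(\theta_t)}{\theta_t-\theta}
\le\ip{\grad_t}{\theta_t-\theta}+\xi\norm{\theta_t-\theta}.
\label{eq:error}
\end{equation}
Averaging with weights $\lambda_t$ and applying Lemma~\ref{lem:certificate}
gives $\EVI(\mu)\le\eps/2+2R\xi$. The batch sizes ensure $\xi\le\eps/(4R)$ in
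case (i) and $\xi\le\sqrt{\gamma\eps}$ in case (ii). This proves all the bounds
on $\EVI(\mu)$.

For the stability gap, take $\gamma=0$ in case (i). In both cases, convexity
gives
\[
\E_{z\sim\cD(\theta_t)}[\ell(z;\theta_t)-\ell(z;\theta)]
\le\ip{S(\theta_t)}{\theta_t-\theta}-\frac\gamma2\norm{\theta_t-\theta}^2 .
\]
Averaging shows that $\PS(\mu)\le\EVI(\mu)$, which completes (i). In case (ii),
\eqref{eq:error} and the inequality $\xi x-\gamma x^2/2\le\xi^2/(2\gamma)$
bound the right side by $\ip{\grad_t}{\theta_t-\theta}+\eps/2$. Averaging and
applying Lemma~\ref{lem:certificate} once more gives $\PS(\mu)\le\eps$.
\end{proof}

\begin{thebibliography}{PZMH20}
\small

\bibitem[ABH11]{ABH11}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan.
Blackwell approachability and no-regret learning are equivalent.
\emph{Conference on Learning Theory}, 2011.

\bibitem[AV95]{AV95}
D.~S. Atkinson and P.~M. Vaidya.
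A cutting plane algorithm for convex programming that uses analytic centers.
\emph{Mathematical Programming}, 1995.

\bibitem[BV04]{BV04}
D.~Bertsimas and S.~Vempala.
Solving convex programs by random walks.
\emph{Journal of the ACM}, 2004.

\bibitem[CCG05]{CCG05}
N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile.
A second-order perceptron algorithm.
\emph{SIAM Journal on Computing}, 2005.

\bibitem[CP00]{CP00}
G.~Cauwenberghs and T.~Poggio.
Incremental and decremental support vector machine learning.
\emph{Advances in Neural Information Processing Systems}, 2000.

\bibitem[DVZ26]{DVZ26}
D.~Dadush, L.~A. V\'egh, and G.~Zambelli.
On finding exact solutions of linear programs in the oracle model.
arXiv:2606.11820, 2026.

\bibitem[EN26]{EN26}
A.~Ene and H.~L. Nguyen.
A faster strongly polynomial time algorithm for submodular function
minimization. arXiv:2610.25403, 2026.

\bibitem[FP26a]{FP26a}
G.~Farina and J.~C. Perdomo.
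The stability of online algorithms in performative prediction.
arXiv:2602.24207, 2026.

\bibitem[FP26b]{FP26b}
G.~Farina and J.~C. Perdomo.
Stabilizing performative feedback loops with minimal model deployments.
arXiv:2609.14065, 2026.

\bibitem[GGD25]{GGD25}
E.~Gladin, A.~Gasnikov, and P.~Dvurechensky.
Accuracy certificates for convex minimization with inexact oracle.
\emph{Journal of Optimization Theory and Applications}, 2025.

\bibitem[GI83]{GI83}
D.~Goldfarb and A.~Idnani.
A numerically stable dual method for solving strictly convex quadratic
programs. \emph{Mathematical Programming}, 1983.

\bibitem[JLSW20]{JLSW20}
H.~Jiang, Y.~T. Lee, Z.~Song, and S.~C.-w. Wong.
An improved cutting plane method for convex optimization, convex-concave games,
and its applications. \emph{ACM Symposium on Theory of Computing}, 2020.

\bibitem[NOR10]{NOR10}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum.
Accuracy certificates for computational problems with convex structure.
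\emph{Mathematics of Operations Research}, 2010.

\bibitem[OG26]{OG26}
M.~Obozov and A.~Gasnikov.
Optimal oracle complexity across all dimensions with quadratic work per
iteration. arXiv:2612.37288, 2026.

\bibitem[Pin94]{Pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 1994.

\bibitem[PZMH20]{PZMH20}
J.~C. Perdomo, T.~Zrnic, C.~Mendler-D\"unner, and M.~Hardt.
Performative prediction.
\emph{International Conference on Machine Learning}, 2020.

\bibitem[TKE88]{TKE88}
S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh.
The method of inscribed ellipsoids.
\emph{Soviet Mathematics Doklady}, 1988.

\bibitem[Vai96]{Vai96}
P.~M. Vaidya.
A new algorithm for minimizing convex functions over convex sets.
\emph{Mathematical Programming}, 1996.

\bibitem[Zha+25]{ZAT25}
B.~H. Zhang, I.~Anagnostides, E.~Tewolde, R.~E. Berker, G.~Farina,
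V.~Conitzer, and T.~Sandholm.
Expected variational inequalities.
\emph{International Conference on Machine Learning}, 2025.

\end{thebibliography}

\appendix

\section{Details on the Volumetric Learner}
\label{app:volumetric}

For comparison, we restate the volume-and-duality argument of \cite{FP26b} in
our notation, again with $R=1$. Their learner takes each $\theta_t$ from the
method of \cite{JLSW20}, forms the cuts
$f_t(\theta)=\ip{h_t}{\theta_t-\theta}$ as above, and then minimizes the
empirical gap over $\lambda$ to accuracy $\eps/3$. A statement about this
learner has to use the guarantee of its subroutine
\cite[Theorem~4.1]{JLSW20}. In the form used in \cite{FP26b}, it says that
after $O(d\log(d/\eta))$ rounds, the set
$\{\theta\in[-1,1]^d:f_t(\theta)\ge0\text{ for all }t\}$ contains no ball of
radius $\eta/2$.

It follows that each $\theta\in\Theta$ has $f_t(\theta)\le\eta\norm{a_t}$ for
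some $t$. Otherwise all cuts would be positive on $B(\theta,\eta)\cap B(0,1)$,
which contains $B((1-\eta/2)\theta,\eta/2)$. By the minimax theorem for
bilinear functions on compact convex sets, some convex combination of the
functions $f_t/\norm{a_t}$ is at most $\eta$ on $\Theta$. This gives
nonnegative weights satisfying \eqref{eq:small} with $W=1$, which is all that
the proof of Lemma~\ref{lem:certificate} requires of them. The optimized
weights thus have empirical gap at most $\eps/2+\eps/3$. The proof of
Theorem~\ref{thm:main} then applies with batches nine times larger, and with
$5\eps/6$ in place of $\eps/2$ in the EVI bound of case (ii).

\end{document}
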